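# On Certifying Identifiability without Searching for Instruments in Linear Models with Few Deep Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing a generalized instrumental set and finding a determinantal instrument are both NP-complete. We show that in a large class of recursive linear models this search can be skipped. We give a randomized test that accepts every path coefficient expressible by *any* rational formula of degree at most $d$ in the covariances, and rejects every coefficient that has no rational formula. It runs in time polynomial in $d$ and the size of the graph whenever the number $r$ of what we call deep constraints is bounded. We have $r=0$ if the model has no overidentifying restrictions, and also if no directed path contains two unknown coefficients, however many restrictions there are. In the latter class, iterating the test subsumes generalized instrumental sets, half-treks, instrumental cutsets and determinantal instruments. Yet we prove that determinantal instruments remain NP-complete to find there. Under a stronger bound on the constraints we also compute a formula. The case of unbounded $r$ remains open.

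## 1 Introduction

A path coefficient of a linear structural equation model is usually shown to be identified by finding a pattern in the causal graph. The pattern then yields a formula in the observed covariances. For the stronger patterns, the search is the obstacle. Van der Zander and Liśkiewicz (2016) proved that testing a generalized instrumental set (Brito and Pearl, 2002) is NP-complete. Kumor et al. (2019) proved the same for finding the determinantal instruments of Weihs et al. (2018).

One response has been to design patterns that can be found efficiently. Examples are half-treks (Foygel et al., 2012), instrumental cutsets (Kumor et al., 2019) and auxiliary cutsets (Kumor et al., 2020). To our knowledge, no such criterion captures determinantal instruments.

Algebraic methods need no pattern, but they are expensive. The algorithm of Dörfler et al. (2024) for generic identifiability uses polynomial space and exponential time. Hollering et al. (2026) find all formulas of a prespecified degree in quasi-polynomial time. The degree of an instrument formula, however, can grow with the graph. Tree-shaped models can be decided in randomized polynomial time (Gupta and Bläser, 2024).

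The NP-hardness results concern particular witnesses of identifiability. They leave open whether identifiability can be certified efficiently whenever such a witness exists. We show that it can, for all formulas of polynomial degree at once, provided the model has a bounded number of *deep constraints* (Def. 3.3). This includes two basic classes:

- models of any depth without overidentifying restrictions;
- models in which no directed path contains two unknown coefficients.

The second class contains every system of regressions on endogenous variables that the outcomes do not affect. Its exclusion restrictions and zero covariances may be arbitrary. We prove that the search for determinantal instruments is NP-complete already in this class.

Our test simulates one random model and examines how the target coefficient varies along a curve of covariance matrices. It has two limitations. Its running time is exponential in the number of deep constraints, so it falls short of a polynomial-time algorithm for all graphs. It also certifies that a formula exists without producing one, unless a stronger condition holds.

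Section 2 fixes notation, and Section 3 reviews the instrument formulas and defines deep constraints. Section 4 states the results, and Section 5 proves them. Section 6 contains the hardness result.

## 2 Preliminaries

**Graphs and Linear Models.** Let $\mathcal G$ be an acyclic graph with directed and bidirected edges. Its nodes $1,\dots,n$ are numbered topologically. The model is
$$V_j=\sum_{i\to j}c_{ji}V_i+\varepsilon_j,\qquad \Sigma=(I-C)^{-1}\Psi(I-C)^{-T},$$
where $C=[c_{ji}]$ and $\Psi$ is the covariance matrix of the errors.

Two distinct nodes form a *missing pair* if no bidirected edge joins them. The matrix $\Psi$ vanishes at the missing pairs. The free entries of $C$ and $\Psi$ form the parameter vector $\theta$.

Nodes $i,j$ are *trek-connected* if some ancestor of $i$ equals, or is joined by a bidirected edge to, some ancestor of $j$. Every node counts as its own ancestor. If $i,j$ are not trek-connected, then $\sigma_{ij}=0$.

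**Estimands.** We are given a possibly empty set $\mathbf K$ of directed edges whose coefficients $c_{\mathbf K}$ are *known*, for instance from an earlier identification step. All other directed edges are *unknown*. An *identifying equation* of order $\delta$ and degree $d$ for an unknown edge $e$ is an identity in $\theta$ of the form
$$P_0+P_1c_e+\dots+P_\delta c_e^{\delta}=0 .$$
Here the $P_j$ are polynomials in $\Sigma$ and $c_{\mathbf K}$ of degree at most $d$ in $\Sigma$, and not all of them vanish on the model. By linear algebra we may take their coefficients to be rational.

An equation of order one is an *estimand*. It gives $c_e=-P_0/P_1$ for almost all parameters, so $c_e$ is then rationally identifiable given $c_{\mathbf K}$.

**Generic Points.** Let $k\subset\mathbb C$ be a finitely generated field. A point of an irreducible variety defined over $k$ is *generic over $k$* if it lies in no proper subvariety defined over $k$. Equivalently, its coordinates have transcendence degree over $k$ equal to the dimension of the variety.

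Throughout, $\theta$ is generic over $\mathbb Q$. The least order of an identifying equation is then the algebraic degree of $c_e$ over $\mathbb Q(\Sigma,c_{\mathbf K})$. We use three standard facts.

**(F1)** Let $F$ be a rational map on an affine space $A$, both defined over $k$, and let $x\in A$ be generic. The rank of $dF_x$ equals the transcendence degree of $k(F(x))$ over $k$. The fiber through $x$ has dimension $\dim A-\operatorname{rank}dF_x$. The image of $dF_x$ is the tangent space at $F(x)$ of the closure of the image of $F$.

**(F2)** (Bertini; Jouanolou, 1983, Theorem 6.3.) Let a morphism from an irreducible variety to an affine space have an image of dimension $D\ge1$. Then the preimage of a generic affine subspace of codimension $D-1$ is irreducible.

**(F3)** Consider an $m$-dimensional space of regular functions on an irreducible curve, both defined over $k$. No nonzero member of the space vanishes to order $m$ or more at a generic point. This holds because the Wronskian of a basis is not identically zero.

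## 3 Identification with Instruments and Determinants

The *flow graph* of $\mathcal G$ has two copies $i^+,i^-$ of every node and the following edges:

- $i^+\to i^-$ for every node $i$;
- $j^+\to i^+$ and $i^-\to j^-$ for every edge $i\to j$;
- $i^+\to j^-$ and $j^+\to i^-$ for every edge $i\leftrightarrow j$.

**Definition 3.1** (Weihs et al., 2018). *Node sets $\mathbf S,\mathbf T$ with $|\mathbf S|=|\mathbf T|+1$ are a* determinantal instrument (tsIV) *for an edge $X\to Y$ if:*

*(a) $\mathbf T$ contains neither $X$ nor a descendant of $Y$, including $Y$ itself.*

*(b) There are $|\mathbf S|$ node-disjoint paths from $\mathbf S^+$ to $\mathbf T^-\cup\{X^-\}$.*

*(c) After deleting $X^-\to Y^-$, there are fewer than $|\mathbf S|$ node-disjoint paths from $\mathbf S^+$ to $\mathbf T^-\cup\{Y^-\}$.*

A tsIV gives the estimand $\det\Sigma_{\mathbf S,\mathbf T\cup Y}/\det\Sigma_{\mathbf S,\mathbf T\cup X}$, of degree at most $n$. Half-treks and instrumental cutsets also give ratios of determinants of size at most $n$.

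A generalized instrumental set gives at most $n$ linear equations in partial covariances. After clearing denominators, the entries of this system are minors of $\Sigma$. Cramer's rule therefore yields an estimand of degree at most $n^2$. Auxiliary variables (Chen et al., 2017) subtract known effects, which does not raise the degree in $\Sigma$.

Thus one step of any of these methods produces an estimand of degree at most $n^2$. We need no other property of them.

We now sort the equations of the model. Let $C_{\mathbf K}$ be the known part of $C$, and put
$$\Sigma^*=(I-C_{\mathbf K})\Sigma(I-C_{\mathbf K})^T,\qquad \Gamma=(C-C_{\mathbf K})(I-C_{\mathbf K})^{-1}.$$
Then $\Psi=(I-\Gamma)\Sigma^*(I-\Gamma)^T$, and $\Gamma$ is linear in the unknown coefficients.

Let $\mathbf P(j)$ be the set of nodes with a directed path to $j$ whose last edge is unknown and whose other edges are known. Row $j$ of $\Gamma$ is supported on $\mathbf P(j)$. Each missing pair $\{i,j\}$ gives the equation
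$$\sigma^*_{ij}=\sum_{a\in \mathbf P(i)}\gamma_{ia}\sigma^*_{aj}+\sum_{b\in \mathbf P(j)}\gamma_{jb}\sigma^*_{ib}-\sum_{a\in \mathbf P(i),\,b\in \mathbf P(j)}\gamma_{ia}\gamma_{jb}\sigma^*_{ab}.\tag{1}$$
The last sum equals $\sum c_{iu}c_{jv}\sigma_{uv}$, taken over the unknown edges $u\to i$ and $v\to j$.

A missing pair $\{a,b\}\ne\{i,j\}$ *feeds* $\{i,j\}$ if $a\in\mathbf P(i)\cup\{i\}$ and $b\in\mathbf P(j)\cup\{j\}$. In that case $a+b<i+j$, so the relation is acyclic.

**Definition 3.2.** *A missing pair $\{i,j\}$ is* nonlinear *if there are unknown edges $u\to i$ and $v\to j$ with $u,v$ trek-connected. Otherwise it is* linear. *A nonlinear pair is* deep *if some nonlinear pair feeds it, and* quadratic *otherwise.*

Only linear pairs feed a linear pair. Indeed, suppose that $\{a,b\}$ feeds $\{i,j\}$. The tail of any unknown edge into $a$ is an ancestor of the tail of some unknown edge into $i$, and likewise for $b$ and $j$. So if $\{a,b\}$ is nonlinear, then $\{i,j\}$ is nonlinear too.

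Let $q$ list the entries of $\Sigma^*$ at the quadratic pairs, and let $p$ list those at the deep pairs. Let $z$ list $c_{\mathbf K}$ and all other entries of $\Sigma^*$. Put $k=\mathbb Q(z)$, so that $k(q,p)=\mathbb Q(\Sigma,c_{\mathbf K})$.

**Definition 3.3.** *The number of* deep constraints *and the number of* nonlinear constraints *are, respectively,*
$$r=|p|-\operatorname{trdeg}\bigl(k(q,p)/k(q)\bigr),\qquad r'=|q|+|p|-\operatorname{trdeg}\bigl(k(q,p)/k\bigr),$$
*where $|p|$ and $|q|$ are the lengths of the lists.*

So $r$ counts the restrictions that the model places on the deep entries once all other data are given. Both numbers can be computed from Jacobian ranks, and $0\le r\le r'$.

For $\mathbf K=\emptyset$, the number $r'$ is at most the codimension of the model in the space of symmetric matrices. Hence $r=r'=0$ for a model without overidentifying restrictions.

## 4 Certifying and Computing Coefficients

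Our main result applies to every acyclic mixed graph, with a running time governed by $r$.

**Theorem 4.1.** *There is a randomized algorithm that takes $\mathcal G$, $\mathbf K$, an unknown edge $e$ and an integer $d\ge1$, and runs in time polynomial in $n$ and $\binom{d+r+1}{d}$. With probability at least $1-2^{-n}$ the following hold.*

*(a) If $c_e$ has an estimand of degree at most $d$, the algorithm accepts.*

*(b) If $c_e$ has no estimand of any degree, the algorithm rejects.*

*(c) If $r=0$ and $c_e$ has an identifying equation of order and degree at most $d$, the algorithm also returns the algebraic degree of $c_e$ over $\mathbb Q(\Sigma,c_{\mathbf K})$.*

For bounded $r$ and $d=n^2$, the algorithm takes polynomial time and accepts every coefficient that has a generalized instrumental set or a tsIV. It does the same for any other criterion with estimands of polynomial degree. A rejection, on the other hand, only excludes estimands of degree at most $d$.

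**Corollary 4.2.** *Suppose that no directed path of $\mathcal G$ contains two unknown edges. In randomized polynomial time one can compute a set of edges with two properties:*

*(a) Each of its coefficients is rationally identifiable given $c_{\mathbf K}$.*

*(b) It contains every unknown edge that can be identified by repeatedly applying generalized instrumental sets, auxiliary variables, half-treks, instrumental cutsets and tsIVs, in any order.*

*Proof.* By assumption, no node of any $\mathbf P(j)$ has an unknown incoming edge. A pair that feeds another contains such a node, so it is linear. Hence there are no deep pairs, and $r=0$. The assumption persists when $\mathbf K$ grows.

Apply Theorem 4.1 with $d=n^2$ to every unknown edge, move the accepted edges to $\mathbf K$, and repeat until nothing changes. Majority votes keep the total error probability small. Composing estimands gives (a).

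At the end, no remaining edge has an estimand of degree at most $n^2$. So by Section 3 the final set is closed under all the listed methods, which gives (b). ∎

If the nonlinear constraints are few as well, we obtain a formula.

**Theorem 4.3.** *There is a randomized algorithm that runs in time polynomial in $n$ and $\binom{d+r'+1}{d}$ and has the following property. If $c_e$ has an estimand of degree at most $d$, then with probability at least $1-2^{-n}$ it outputs an arithmetic circuit, with divisions, that computes $c_e$ from $\Sigma$ and $c_{\mathbf K}$ for almost all parameters.*

## 5 Algorithms

We shrink the parameter space twice, each time to an affine subspace that the data determine. After the second step only the $r$ deep constraints remain, and the question can be settled on a curve.

We first work with exact generic numbers. Section 5.4 replaces them by random integers. Let $x$ denote the vector of unknown coefficients.

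### 5.1 The Linear Pairs

**Lemma 5.1.** *There are an affine space $A$ and polynomial maps $q(\cdot)$ and $p(\cdot)$ on $A$, all defined over $k$, such that:*

*(a) $x$ is a generic point of $A$ over $k$.*

*(b) $q(x)$ and $p(x)$ are the entries of $\Sigma^*$ at the quadratic and deep pairs.*

*(c) $q(\cdot)$ has degree at most two.*

*Given $z$, the space $A$ and arithmetic circuits for both maps can be computed with polynomially many operations.*

*Proof.* Regard (1) as an equation in a variable vector $x'$ of unknown coefficients. For a linear or quadratic pair, every entry of $\Sigma^*$ on the right side belongs to $z$. For a linear pair, the left side belongs to $z$ as well, and the last sum vanishes because each $\sigma_{uv}$ in it is zero.

The equations of the linear pairs therefore define an affine space $A\ni x$ over $k$. The right sides for the quadratic pairs define $q(x')$. Evaluating (1) for the deep pairs, in order of increasing $i+j$, defines $p(x')$. This gives (b) and (c).

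For any $x'\in A$, the values $z,q(x'),p(x')$ form a matrix $\Sigma^{*\prime}$ that satisfies all equations (1). So $(I-\Gamma')\Sigma^{*\prime}(I-\Gamma')^T$ vanishes at the missing pairs, and we obtain a complex parameter vector with data $z$. Conversely, every parameter vector with data $z$ arises in this way.

Thus $A$ is isomorphic to the fiber of $z$ through $\theta$, and $\mathbb Q(\theta)=k(x)$. By (F1),
$$\dim A=\operatorname{trdeg}(\mathbb Q(\theta)/\mathbb Q)-\operatorname{trdeg}(k/\mathbb Q)=\operatorname{trdeg}(k(x)/k).$$
This proves (a). ∎

### 5.2 The Quadratic Pairs

The quadratic pairs may carry many constraints. We remove all of them at once.

Let $J_x$ be the differential of $q$ at $x$, and let $\beta$ be its constant second differential. Then
$$q(x+a)=q(x)+J_xa+\tfrac12\beta(a,a),\qquad J_{x+a}=J_x+\beta(a,\cdot).$$
With $a$ and $h$ ranging over the direction vectors of $A$, put
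$$T=\operatorname{im}J_x,\qquad N=\{a:\ \beta(a,h)\in T\text{ for all }h\}.$$
Let $k_1$ be the field generated over $k$ by the entries of the reduced echelon basis of $T$.

**Lemma 5.2.** *Let $q$ be a map of degree at most two on an affine space $A$, both defined over $k$, and let $x\in A$ be generic. Then:*

*(a) $k_1\subseteq k(q(x))$.*

*(b) $x+N$ is defined over $k_1$, and $x$ is generic in it over $k_1$.*

*(c) $q$ maps $x+N$ onto a dense subset of the affine space $q(x)+J_xN$.*

The linear forms that vanish on $T$ are the *stresses* of rigidity theory, and (a) is the argument of Connelly (2005); see also Gortler et al. (2010). Part (c) is an instance of the linearity of the fibers of a Gauss map (Zak, 1993). We include a direct proof.

*Proof.* (a) By (F1), $T$ is the tangent space at $q(x)$ of a variety defined over $k$. It is the common kernel of the gradients at $q(x)$ of the defining polynomials. These gradients have entries in $k(q(x))$.

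(b) We have $x+N=\{x':\operatorname{im}J_{x'}\subseteq T\}$, which is defined by linear equations over $k_1$. Its points with $\operatorname{im}J_{x'}=T$ form a dense open subset. This subset is the fiber through $x$ of the rational map $x'\mapsto\operatorname{im}J_{x'}$. By (F1),
$$\dim N=\dim A-\operatorname{trdeg}(k_1/k)=\operatorname{trdeg}(k_1(x)/k_1).$$

(c) Let $a,a'\in N$. Then $\beta(a,a')=J_xw$ for some $w$. We show that $w\in N$.

Take any direction $h$ and any linear form $S$ that vanishes on $T$. Move the base point to $x+sh$. Since $x$ is generic, the dimensions of $T$ and $N$ are constant for small $s$. So $S$ and $a$ extend to analytic families $S(s)$ and $a(s)$ with the same properties at $x+sh$. In particular,
$$S(s)\,\beta(a(s),a')=0,\qquad S(s)\,J_{x+sh}\,w=0 .$$
Differentiating at $s=0$ gives
$$\dot S\beta(a,a')+S\beta(\dot a,a')=0,\qquad \dot SJ_xw+S\beta(h,w)=0 .$$
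As $a'\in N$, we have $S\beta(\dot a,a')=0$. The first equation then says $\dot SJ_xw=0$, and the second gives $S\beta(h,w)=0$. This holds for all $S$ and $h$, so $w\in N$.

It follows that $q(x+N)\subseteq q(x)+J_xN$. The restricted map has a surjective differential at $x$, so its image is dense. ∎

### 5.3 Testing along a Curve

In this subsection $F:A\to B$ is any polynomial map between affine spaces, and $g$ is any polynomial on $A$. All are defined over a field $k$, and $x\in A$ is generic. Put
$$D=\operatorname{rank}dF_x,\qquad \rho=\dim B-D,\qquad M=\binom{d+\rho+1}{d}.$$
Assume that $D\ge1$ and that $g(x)$ is algebraic over $k(F(x))$, of degree $\delta^*$.

Choose direction vectors $v_0,\dots,v_\rho$ of $B$ that are generic over $k(x)$. Choose a $D$-dimensional affine subspace through $x$ on which $dF_x$ is injective. By the implicit function theorem, there are unique power series $x(s)$ in this subspace and $w_1(s),\dots,w_\rho(s)$ with $x(0)=x$, $w_i(0)=0$ and
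$$F(x(s))=F(x)+sv_0+\sum_{i=1}^{\rho}w_i(s)v_i .\tag{2}$$
Their coefficients are found one order at a time, by solving linear systems with one fixed invertible matrix. Lifting a solution in this way is a standard tool in polynomial system solving (e.g. Schost, 2003).

Let $\hat g=g(x(s))$, and let $\mathcal P$ be the span of the $M$ monomials of degree at most $d$ in $s,w_1,\dots,w_\rho$. The *test of order $\delta$* succeeds if, modulo $s^{(\delta+1)M}$,
$$\dim\bigl(\mathcal P+\hat g\,\mathcal P+\dots+\hat g^{\delta}\,\mathcal P\bigr)<(\delta+1)\dim\mathcal P .\tag{3}$$

**Lemma 5.3.**

*(a) Suppose that $\sum_{j\le\delta}P_j(F(x))\,g(x)^j=0$, where the $P_j$ are polynomials over $k$ of degree at most $d$ that do not all vanish at $F(x)$. Then the test of order $\delta$ succeeds.*

*(b) If the test of order $\delta$ succeeds, then $\delta^*\le\delta$.*

*(c) If $\rho=0$ and the test of some order succeeds, then the test of order $\delta^*$ succeeds.*

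*Proof.* Let $\mathcal Y\subseteq B\times\mathbb C$ be the closure of the image of $(F,g)$. It is irreducible of dimension $D$, and $y=(F(x),g(x))$ is a generic point of it. Exactly $\delta^*$ points of $\mathcal Y$ lie above $F(x)$, one for each conjugate of $g(x)$. Put
$$E=F(x)+\operatorname{span}(v_0,\dots,v_\rho),\qquad \mathcal C=\mathcal Y\cap(E\times\mathbb C).$$

Consider all pairs consisting of a point of $\mathcal Y$ and a $(\rho+1)$-dimensional affine subspace of $B$ that contains its projection. These pairs form an irreducible variety, and $(y,E)$ is a generic point of it. Its dimension exceeds that of the space of subspaces by one. Moreover, $E$ meets the image of $F$ transversally at $F(x)$, so the projection to the space of subspaces is dominant.

Hence $E$ is a generic subspace, of codimension $D-1$. By (F2), $\mathcal C$ is an irreducible curve. The point $y$ is generic on it over $k(E)$, the field of definition of $E$.

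By (2), the series parametrize $\mathcal C$ near $y$, with local coordinate $s$. The functions $s,w_1,\dots,w_\rho$ are affine coordinates on $E$. So $\mathcal P$ consists of the restrictions to $\mathcal C$ of all polynomials of degree at most $d$ on $B$.

Both spaces in (3) are thus defined over $k(E)$, and their dimensions are at most $(\delta+1)M$. By (F3), truncation does not change these dimensions. The test therefore succeeds exactly if there is a relation
$$P_0+P_1g+\dots+P_\delta g^\delta=0\quad\text{on }\mathcal C\tag{4}$$
with $P_j\in\mathcal P$ not all zero.

(a) The given relation holds on $\mathcal Y$. Its restriction to $\mathcal C$ is nontrivial, since some $P_j$ is nonzero at $y$.

(b) We can choose (4) over $k(E)$. Then some $P_j$ is nonzero at the generic point $y$. All $\delta^*$ points above $F(x)$ lie on $\mathcal C$, so they give $\delta^*$ distinct roots of a nonzero polynomial of degree at most $\delta$.

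(c) For $\rho=0$, $\mathcal C$ is an irreducible plane curve in the coordinates $(s,g)$. Its equation has degree $\delta^*$ in $g$ and divides every relation (4). So its degree in $s$ is at most $d$, and it is itself a relation of order $\delta^*$. ∎

### 5.4 Proof of Theorem 4.1

```
function CERTIFY(G, K, e, d)
    Draw the parameters at random and compute z
    Compute A, q, p                               (Lemma 5.1)
    Compute N and restrict F = (q, p) to x + N    (Lemma 5.2)
    if c_e is not constant along the kernel of dF at x then reject
    if dF = 0 at x then accept
    Solve (2) with g = c_e
    if the test of order 1 succeeds then accept else reject
```

**Correctness.** By Lemmas 5.1 and 5.2, $x$ is generic over $k_1$ in $x+N$. The map $F=(q,p)$ sends this space into
$$B=(q(x)+J_xN)\times\mathbb C^{|p|}.$$
The space $B$ is defined over $k_1$, because its first factor is the closure of $q(x+N)$.

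By Lemma 5.2(a), $k_1(q(x))=k(q(x))$. This has two consequences. First,
$$k_1(F(x))=\mathbb Q(\Sigma,c_{\mathbf K}),$$
so the restriction does not change the algebraic degree of $c_e$. Second, by (F1) and Lemma 5.2(c),
$$D=\dim J_xN+\operatorname{trdeg}\bigl(k(q,p)/k(q)\bigr).$$
Hence $\rho=\dim B-D=r$.

By (F1), $c_e$ varies along the kernel of $dF_x$ exactly if it is transcendental over $\mathbb Q(\Sigma,c_{\mathbf K})$. Rejecting is then correct. If it does not vary and $D=0$, then $c_e$ is constant on $x+N$. It then lies in $k_1$, and accepting is correct.

In the remaining case we apply Lemma 5.3 over $k_1$. The matrix $\Sigma$ is an affine function of $(q,p)$ with coefficients in $k$. So an identifying equation of degree $d$ is a relation as in Lemma 5.3(a).

Parts (a) and (b) of the theorem now follow from parts (a) and (b) of the lemma with $\delta=1$. For part (c), run the tests of orders $1,\dots,d$ and return the first order that succeeds. By the lemma, this order is $\delta^*$.

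**Running time.** The procedure performs $t$ field operations and zero tests, where $t\ge n$ is polynomial in $n$ and $M$. Its inputs are $\theta$ and the coordinates of the $v_i$ in a computed basis. On algebraically independent inputs it follows one fixed computation path.

Every number on this path is a rational function of the inputs. Its numerator and denominator have division-free circuits of size $O(t)$, and hence degree $2^{O(t)}$.

Substitute random $O(t)$-bit integers for the inputs, and compute modulo a random $O(t)$-bit prime. With suitable constants, all nonzero numerators and denominators on the path stay nonzero with probability at least $1-2^{-n}$ (Schwartz, 1980; Ibarra and Moran, 1983). Those that vanish identically stay zero. The computation then follows the generic path and returns the same answer. ∎

### 5.5 Proof of Theorem 4.3

The data determine $N$, but we compute it from simulated parameters. To obtain a formula, we skip Lemma 5.2 and draw the curve through the observed data.

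From $\Sigma$ and $c_{\mathbf K}$ compute $z$, $A$ and $F(x)=(q(x),p(x))$. The map $F:A\to\mathbb C^{|q|+|p|}$ has $\rho=r'$. Choose a point $\tilde x\in A$ by giving its free coordinates new generic values. If $F$ is constant, then $c_e$ is constant on $A$ and can be read off from $\tilde x$.

Otherwise, solve (2) at the base point $\tilde x$, with $v_0=F(x)-F(\tilde x)$ and generic $v_1,\dots,v_\rho$. The subspace $E$ then passes through two independent generic points of the image.

Consider all triples consisting of two points of $\mathcal Y$ with distinct projections and a subspace that contains both projections. They form an irreducible variety, and our triple is generic in it. This variety dominates the space of subspaces, and its generic fiber is dense in $\mathcal C\times\mathcal C$. So, as in Lemma 5.3, $E$ is generic, $\mathcal C$ is irreducible, and the base point is generic on $\mathcal C$.

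The observed data have coordinates $(s,w)=(1,0)$ on $E$. Solve the linear system
$$P_0+P_1\hat g\equiv0 \pmod{s^{2M}},\qquad P_1(1,0)=1$$
for polynomials $P_0,P_1$ of degree at most $d$ in $(s,w)$.

An estimand of degree at most $d$ provides a solution, after restriction to $E$ and scaling. By (F3), every solution is an identity on $\mathcal C$. Since $\mathcal C$ contains the point $(F(x),c_e)$, we get $c_e=-P_0(1,0)$.

Finally, run this procedure once on a random simulated model, as in Section 5.4. Record its operations, keeping the auxiliary random integers as constants. With probability at least $1-2^{-n}$ the run follows the generic path. The record is then a circuit in $\Sigma$ and $c_{\mathbf K}$ that computes $c_e$. None of its divisors vanishes identically on the model, because none vanished in the run. ∎

## 6 Intractability Result

Corollary 4.2 covers graphs in which the instruments themselves are hard to find. The reduction of Kumor et al. (2019) uses longer directed paths, so we give a different one.

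**Theorem 6.1.** *Deciding whether an edge has a tsIV is NP-complete, even for $\mathbf K=\emptyset$ and graphs without a directed path of length two.*

*Proof.* Def. 3.1 can be checked with two flow computations, so the problem is in NP. We reduce from Balanced Complete Bipartite Subgraph (Garey and Johnson, 1979, problem GT24). An instance is a bipartite graph with sides $\mathbf U,\mathbf W$ and edge set $\mathbf F$, together with a number $\ell\ge2$. The question is whether the graph contains $K_{\ell,\ell}$.

Construct $\mathcal G$ as follows.

- The sources are a node $X$, a set $\mathbf P$ of $\ell$ nodes, and a set $\mathbf Q$ of $\ell-1$ nodes.
- The sinks are the nodes of $\mathbf U\cup\mathbf W$ and a node $Y$.
- Nodes in $\mathbf U$ have parents $\mathbf P$, nodes in $\mathbf W$ have parents $\mathbf Q$, and $Y$ has parents $\mathbf Q\cup\{X\}$.
- The missing pairs are the edges of $\mathbf F$ and the pairs $\{U,Y\}$ with $U\in\mathbf U$. All other pairs are joined by bidirected edges.

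We claim that $X\to Y$ has a tsIV exactly if the bipartite graph contains $K_{\ell,\ell}$.

"$\Leftarrow$": Let $\mathbf L\subseteq\mathbf U$ and $\mathbf R\subseteq\mathbf W$ span a $K_{\ell,\ell}$. Put $\mathbf S=\mathbf L\cup\mathbf P$ and $\mathbf T=\mathbf R\cup\mathbf Q$. Condition (a) is clear.

Match $\mathbf L^+$ to $\mathbf Q^-\cup\{X^-\}$ and $\mathbf P^+$ to $\mathbf R^-$ along bidirected edges. This gives the $2\ell$ paths required by (b).

After deleting $X^-\to Y^-$, a path from $\mathbf S^+$ to $\mathbf T^-\cup\{Y^-\}$ that avoids $\mathbf P^+\cup\mathbf Q^-$ would be a single edge from $\mathbf L^+$ to $\mathbf R^-\cup\{Y^-\}$. There is no such edge. So these $2\ell-1$ nodes form a cut, and (c) holds.

"$\Rightarrow$": Let $\mathbf S,\mathbf T$ be a tsIV. By (c) and Menger's theorem, the reduced flow graph has a cut $\mathbf Z_1^+\cup\mathbf Z_2^-$ of size at most $|\mathbf T|$ between $\mathbf S^+$ and $\mathbf T^-\cup\{Y^-\}$.

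By (b), there are $|\mathbf T|$ disjoint paths into $\mathbf T^-$. They avoid $Y^-$, and each of them meets the cut. Hence $|\mathbf Z_1|+|\mathbf Z_2|=|\mathbf T|$ and $Y\notin\mathbf Z_2$.

Put $\mathbf L=\mathbf S\setminus\mathbf Z_1$ and $\mathbf R=\mathbf T\setminus\mathbf Z_2$. Then
$$|\mathbf L|\ge|\mathbf Z_2|+1,\qquad |\mathbf R|\ge|\mathbf Z_1| .$$
No edge leads from $\mathbf L^+$ to $\mathbf R^-\cup\{Y^-\}$. So each node of $\mathbf L$ forms a missing pair with $Y$ and with each node of $\mathbf R$. Therefore $\mathbf L\subseteq\mathbf U$, $\mathbf R\subseteq\mathbf W$, and all pairs between them belong to $\mathbf F$.

Take any $L\in\mathbf L$. The paths $L^+\to P^+\to Y^-$ force $\mathbf P\subseteq\mathbf Z_1$. The paths $L^+\to Q^-\to Y^-$ force $\mathbf Q\subseteq\mathbf Z_2$. Thus $|\mathbf L|\ge\ell$ and $|\mathbf R|\ge\ell$. ∎

On these graphs, generalized instrumental sets, half-treks and instrumental cutsets identify nothing. A candidate instrument for a sink $V$ must be another sink $Z$, and $Z$ has a parent $P$. The paths $Z\leftarrow P\leftrightarrow V$ and $Z\leftrightarrow P\leftrightarrow V$ cannot both be blocked. The path $V\leftrightarrow P\to Z$ also prevents the other two methods from starting.

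Our test certifies $X\to Y$ in polynomial time whenever the biclique exists. This does not conflict with Theorem 6.1, because the test may also accept identifiable coefficients that have no tsIV.

## 7 Conclusions and Future Work

For models with boundedly many deep constraints, one randomized polynomial-time test accepts every coefficient that has an estimand of polynomial degree. In these models, the NP-hardness of searching for instruments does not prevent us from certifying what the instruments identify.

Lemmas 5.2 and 5.3 hold for any quadratic map. For example, the observed entries of a generic low-rank matrix are quadratic in its two factors. The test therefore certifies, in randomized polynomial time, every missing entry that has a completion formula of polynomial degree. Appending the accepted entries to the map covers the entire minor closure of Király et al. (2015), whose individual steps are biclique searches.

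The main open problem is to remove the exponential dependence on $r$. At a deep pair, the coefficients of equation (1) depend on the unknowns through other nonlinear equations, and Lemma 5.2 no longer applies. It is also open whether the test can be derandomized, and whether estimands of superpolynomial degree can be recognized efficiently when $r=0$.

## References

C. Brito and J. Pearl. Generalized instrumental variables. In *Proc. UAI*, pages 85–93, 2002.

B. Chen, D. Kumor, and E. Bareinboim. Identification and model testing in linear structural equation models using auxiliary variables. In *Proc. ICML*, pages 757–766, 2017.

R. Connelly. Generic global rigidity. *Discrete & Computational Geometry*, 33(4):549–563, 2005.

J. Dörfler, B. van der Zander, M. Bläser, and M. Liśkiewicz. On the complexity of identification in linear structural causal models. In *Proc. NeurIPS*, 2024.

R. Foygel, J. Draisma, and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics*, 40(3):1682–1713, 2012.

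M. Garey and D. Johnson. *Computers and Intractability.* W. H. Freeman, 1979.

S. Gortler, A. Healy, and D. Thurston. Characterizing generic global rigidity. *American Journal of Mathematics*, 132(4):897–939, 2010.

A. Gupta and M. Bläser. Identification for tree-shaped structural causal models in polynomial time. In *Proc. AAAI*, 2024.

B. Hollering, P. Misra, and N. Sturma. Efficient symbolic computations for identifying causal effects. arXiv:2604.20516, 2026.

O. Ibarra and S. Moran. Probabilistic algorithms for deciding equivalence of straight-line programs. *J. ACM*, 30(1):217–228, 1983.

J.-P. Jouanolou. *Théorèmes de Bertini et applications.* Birkhäuser, 1983.

F. Király, L. Theran, and R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *JMLR*, 16:1391–1436, 2015.

D. Kumor, B. Chen, and E. Bareinboim. Efficient identification in linear structural causal models with instrumental cutsets. In *Proc. NeurIPS*, 2019.

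D. Kumor, C. Cinelli, and E. Bareinboim. Efficient identification in linear structural causal models with auxiliary cutsets. In *Proc. ICML*, pages 5501–5510, 2020.

É. Schost. Computing parametric geometric resolutions. *Applicable Algebra in Engineering, Communication and Computing*, 13(5):349–393, 2003.

J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM*, 27(4):701–717, 1980.

B. van der Zander and M. Liśkiewicz. On searching for generalized instrumental variables. In *Proc. AISTATS*, 2016.

L. Weihs, B. Robinson, E. Dufresne, J. Kenkel, K. Kubjas, R. McGee II, N. Nguyen, E. Robeva, and M. Drton. Determinantal generalizations of instrumental variables. *Journal of Causal Inference*, 6(1), 2018.

F. L. Zak. *Tangents and Secants of Algebraic Varieties.* American Mathematical Society, 1993.
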